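\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbf}
\newcommand{\mcal}{\mathcal}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Li--Wootters Bound on Access-Redundancy Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\mb x\in\R^k$ is stored as $n$ linear measurements, in such a way that every signed sum $\mb w^T\mb x$, $\mb w\in\{\pm1\}^k$, is a linear combination of at most $\ell$ of them. Li and Wootters (2025) proved a lower bound on the tradeoff between $n$ and $\ell$ for such schemes. Their proof rests on the Erd\H{o}s--Spencer theorem on covering designs.

We give a short, self-contained proof that uses no designs. Estimating a single probability in two ways, as in the cell-sampling method for data structures, shows that $2^k\le 2^t\binom n\ell/\binom t\ell$ whenever $\ell\le t\le n$. This is their main theorem with a logarithmic factor removed. Their lower bound for block constructions, which had a separate and longer proof, becomes the case $t=2\ell$.
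\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about storing real data so that any signed sum of the data can be read off from a few stored symbols. A vector $\mb x\in\R^k$ is encoded as $\mb y\in\R^n$, and each symbol of $\mb y$ is placed on its own node. Later, a user chooses $\mb w\in\{\pm1\}^k$ and must obtain $\mb w^T\mb x$ by contacting at most $\ell$ nodes. Throughout, both encoding and decoding are linear. The question is how small the \emph{redundancy ratio} $\nu=n/k$ and the \emph{access ratio} $\lambda=\ell/k$ can be at the same time.

Ho, Bruck and Agrawal~\cite{HBA98} built schemes from covering codes, for coefficients in $\{0,1\}$. Ramkumar, Raviv and Tamo~\cite{RRT24} found better schemes, showed that all two-element coefficient sets have the same asymptotic tradeoff, and proved a lower bound. Li and Wootters~\cite{LW25} then strengthened that bound using covering designs. Their theorem (Theorem~\ref{thm:LW} below) implies that asymptotically $H(\lambda/\nu)\ge1/\nu$ when $\lambda\le1/2$, where $H$ is the binary entropy function. We know of no proof of it in the literature outside~\cite{LW25}.

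\textbf{Our Contributions.}
We simplify the proofs of both lower bounds in~\cite{LW25}.
\begin{itemize}
\item \textbf{The general bound, without designs.} We prove the main theorem of~\cite{LW25} over its whole range of parameters, and without its logarithmic factor (Theorem~\ref{thm:main}). The proof needs only symmetry and the fact that $\R^t$ has dimension $t$.

\item \textbf{The block bound, as a special case.} For schemes that encode $\mb x$ block by block, \cite{LW25} uses a second probabilistic construction and lets the number of blocks tend to infinity. We get the same result by applying Theorem~\ref{thm:main} to one block (Corollary~\ref{cor:block}).
\end{itemize}
The contribution is the proof, which applies the known technique of cell sampling to this problem. The sharper inequality itself can also be deduced from the block bound of~\cite{LW25}, as we explain in Section~\ref{sec:block}.

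\textbf{Outline.} Section~\ref{sec:prelim} gives the definitions, states the earlier bounds, and identifies the ideas that we borrow. Section~\ref{sec:main} contains the proof and its two corollaries.

\section{Preliminaries}\label{sec:prelim}
We write $[n]$ for $\{1,\dots,n\}$ and $\binom{[n]}{t}$ for the family of its $t$-element subsets. Vectors are columns, $\|\mb a\|_0$ is the size of the support of $\mb a$, and a \emph{sign vector} is an element of $\{\pm1\}^k$. If $\mb D\in\R^{k\times n}$ and $\mcal T\subseteq[n]$, then $\mb D|_{\mcal T}$ is the $k\times|\mcal T|$ submatrix formed by the columns in $\mcal T$. We use $\log$ for the binary logarithm and $\ln$ for the natural one.

\subsection{Problem Statement}
We use the model of~\cite{RRT24,LW25}. The stored vector is $\mb y=\mb D^T\mb x$, and the user returns $\mb a^T\mb y$ for a sparse vector $\mb a$ that depends on $\mb w$. This answer is correct for every $\mb x$ exactly when $\mb w=\mb D\mb a$.

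\begin{definition}[Protocol]\label{def:protocol}
Let $k,n,\ell$ be positive integers. A \emph{$\{\pm1\}$-protocol} with parameters $(k,n,\ell)$ is a matrix $\mb D\in\R^{k\times n}$ together with, for each $\mb w\in\{\pm1\}^k$, a decoding vector $\mb a\in\R^n$ such that $\mb w=\mb D\mb a$ and $\|\mb a\|_0\le\ell$.
\end{definition}

\begin{definition}[Feasible pair]
A pair $(\nu,\lambda)\in\R^2$ is \emph{$\{\pm1\}$-feasible} if it is the limit of $(n/k,\ell/k)$ along a sequence of $\{\pm1\}$-protocols with $k\to\infty$.
\end{definition}

\subsection{Prior Work}\label{sec:prior}
We recall the earlier arguments for credit and comparison. Our proofs do not invoke any result of this subsection.

\subsubsection{Lower Bound of \cite{RRT24}}
A subspace of dimension $d$ contains at most $2^d$ sign vectors. This observation is usually attributed to Odlyzko~\cite{Odl88}; see also \cite[Lemma~1]{RBY22}. Summing it over the spans of all sets of $\ell$ columns of $\mb D$ gives the bound $2^k\le\binom n\ell2^\ell$ of~\cite{RRT24}. We use the same observation, and include its standard proof.

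\subsubsection{Lower Bound of \cite{LW25}}
The idea of Li and Wootters, which we keep, is to apply the observation to sets of $t\ge\ell$ columns instead. Their main theorem is the following.

\begin{theorem}[{\cite[Theorem 2]{LW25}}]\label{thm:LW}
For every $\{\pm1\}$-protocol with parameters $(k,n,\ell)$ and every integer $t$ with $\ell\le t\le n$,
\[
2^k\le\Big[1+\ln\tbinom t\ell\Big]\frac{\binom n\ell}{\binom t\ell}\,2^t .
\]
\end{theorem}

Their proof is a union bound over a \emph{covering design}, that is, a family of $t$-subsets of $[n]$ such that every $\ell$-subset lies in some member. It needs the theorem of Erd\H{o}s and Spencer~\cite{ES74} that some such family has at most $[1+\ln\binom t\ell]\binom n\ell/\binom t\ell$ members. To prove that theorem, one draws a random family, estimates the number of $\ell$-sets left uncovered, adds a member for each of them, and tunes the density of the family to balance the two costs.

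\subsubsection{Cell Sampling}
A protocol is a static linear data structure in the sense of~\cite{DGW19}, with the nodes as memory cells. The connection to the cell-probe model is already mentioned in~\cite{RRT24}. A standard way to prove lower bounds there is to keep a random set of cells and count the queries that can still be answered. This method, called \emph{cell sampling}, was developed by Siegel~\cite{Sie04}, by Panigrahy, Talwar and Wieder~\cite{PTW10}, and by Larsen~\cite{Lar12}. Our proof is an instance of it.

\section{Main Results}\label{sec:main}
\subsection{General Lower Bound}
A covering design accounts for \emph{every} sign vector, which is more than a lower bound requires. A single random set of $t$ nodes already serves a fraction $\binom t\ell/\binom n\ell$ of the sign vectors on average, while no set of $t$ nodes can serve more than $2^t$ of them.

\begin{theorem}[General Lower Bound]\label{thm:main}
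For every $\{\pm1\}$-protocol with parameters $(k,n,\ell)$ and every integer $t$ with $\ell\le t\le n$,
\begin{equation}\label{eq:main}
2^k\le\frac{\binom n\ell}{\binom t\ell}\,2^t .
\end{equation}
\end{theorem}

\begin{proof}
Draw $\mb w\in\{\pm1\}^k$ and $\mcal T\in\binom{[n]}t$ uniformly and independently. We show that
\[
\frac{\binom t\ell}{\binom n\ell}
\;\le\;
\mathbb P\big\{\mb w\text{ is in the column span of }\mb D|_{\mcal T}\big\}
\;\le\;
\frac{2^t}{2^k}.
\]

For the left inequality, fix $\mb w$. It is a combination of the columns in some $\ell$-set $\mcal S$, so the event holds if $\mcal S\subseteq\mcal T$. By symmetry this has probability $\binom t\ell/\binom n\ell$, since $\mcal T$ contains $\binom t\ell$ of the $\binom n\ell$ sets of size $\ell$.

For the right inequality, fix $\mcal T$. The rows of $\mb D|_{\mcal T}$ lie in $\R^t$, so some $t$ or fewer of them span the rest. Any vector in the column span is therefore determined by its entries in those rows. Hence at most $2^t$ of the $2^k$ sign vectors lie in the column span.
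\end{proof}

Since $1+\ln\binom t\ell\ge1$, this proves Theorem~\ref{thm:LW}.

Nothing is lost by dropping the designs. Each $t$-set contains only $\binom t\ell$ sets of size $\ell$, so every covering design has at least $\binom n\ell/\binom t\ell$ members. Thus even an optimal design would not make the union bound of~\cite{LW25} stronger than~\eqref{eq:main}.

The asymptotic bound \cite[Corollary~1]{LW25} follows, as it does there, by choosing $t=2\ell$.

\begin{corollary}\label{cor:asymptotic}
If $(\nu,\lambda)$ is $\{\pm1\}$-feasible and $\lambda\le1/2$, then $H(\lambda/\nu)\ge1/\nu$.
\end{corollary}

\begin{proof}
The sign vectors span $\R^k$, so every protocol has $n\ge k$. Hence $2\lambda\le1\le\nu$. If $2\lambda=\nu$, both sides of the claimed inequality equal $1$. Otherwise $2\ell\le n$ for all but finitely many protocols in the sequence, and for these we take $t=2\ell$ in~\eqref{eq:main}. The standard estimates $2^{2\ell}\le(2\ell+1)\binom{2\ell}\ell$ and $\binom n\ell\le2^{nH(\ell/n)}$ give
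\[
k\le nH(\ell/n)+\log(n+1).
\]
Divide by $n$ and pass to the limit.
\end{proof}

\subsection{Lower Bound for Block Constructions}\label{sec:block}
A \emph{block construction} with parameters $(k_0,n_0,\ell_0)$ is a $\{\pm1\}$-protocol of the following form. The matrix $\mb D$ is block diagonal, with $m$ copies of a matrix $\mb M\in\R^{k_0\times n_0}$ on the diagonal. Each decoding vector splits as $(\mb a_1,\dots,\mb a_m)$, where $\mb a_i\in\R^{n_0}$ and $\|\mb a_i\|_0\le\ell_0$.

The next statement is \cite[Theorem~3]{LW25}. It is proved there by constructing a covering design adapted to the blocks, and letting $m\to\infty$ to eliminate the logarithmic factor. Since \eqref{eq:main} has no such factor, one block suffices.

\begin{corollary}[Block Constructions]\label{cor:block}
If a block construction has parameters $(k_0,n_0,\ell_0)$ with $2\ell_0\le n_0$, then
\[
k_0\le2\ell_0+\log\binom{n_0}{\ell_0}-\log\binom{2\ell_0}{\ell_0}.
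\]
\end{corollary}

\begin{proof}
The first block of the equation $\mb w=\mb D\mb a$ reads $\mb w_1=\mb M\mb a_1$, and $\mb w_1$ takes every value in $\{\pm1\}^{k_0}$. So $\mb M$ is the matrix of a protocol with parameters $(k_0,n_0,\ell_0)$. Apply Theorem~\ref{thm:main} to it with $t=2\ell_0$ and take logarithms.
\end{proof}

Conversely, \eqref{eq:main} can be recovered from the block bound. Any protocol can serve as a block, so that bound gives \eqref{eq:main} for $t=2\ell$ when $2\ell\le n$. For $t=n$, \eqref{eq:main} says only that $k\le n$. Finally, raising $t$ by one multiplies the right side of \eqref{eq:main} by $2(t+1-\ell)/(t+1)$, so that side is smallest at $t=\min\{2\ell,n\}$. Thus the block bound of~\cite{LW25} is really a statement about all protocols, and the proof of Theorem~\ref{thm:main} replaces the design arguments for both lower bounds in that paper.

\begin{thebibliography}{10}

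\bibitem{HBA98}
C.-T. Ho, J.~Bruck, and R.~Agrawal, ``Partial-sum queries in OLAP data cubes using covering codes,'' \emph{IEEE Trans. Comput.}, vol.~47, no.~12, pp. 1326--1340, 1998.

\bibitem{RRT24}
V.~Ramkumar, N.~Raviv, and I.~Tamo, ``Access-redundancy tradeoffs in quantized linear computations,'' \emph{IEEE Trans. Inf. Theory}, 2024, arXiv:2305.06101.

\bibitem{LW25}
C.-F. Li and M.~Wootters, ``Improved bounds on access-redundancy tradeoffs in quantized linear computations,'' 2025, arXiv:2508.00183.

\bibitem{Odl88}
A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, no.~1, pp. 124--133, 1988.

\bibitem{RBY22}
N.~Raviv, R.~Bitar, and E.~Yaakobi, ``Information theoretic private inference in quantized models,'' in \emph{Proc. IEEE ISIT}, 2022, pp. 1641--1646.

\bibitem{ES74}
P.~Erd\H{o}s and J.~Spencer, \emph{Probabilistic Methods in Combinatorics}. New York: Academic Press, 1974.

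\bibitem{DGW19}
Z.~Dvir, A.~Golovnev, and O.~Weinstein, ``Static data structure lower bounds imply rigidity,'' in \emph{Proc. ACM STOC}, 2019, arXiv:1811.02725.

\bibitem{Sie04}
A.~Siegel, ``On universal classes of extremely random constant-time hash functions,'' \emph{SIAM J. Comput.}, vol.~33, no.~3, pp. 505--543, 2004.

\bibitem{PTW10}
R.~Panigrahy, K.~Talwar, and U.~Wieder, ``Lower bounds on near neighbor search via metric expansion,'' in \emph{Proc. IEEE FOCS}, 2010, arXiv:1005.0418.

\bibitem{Lar12}
K.~G. Larsen, ``Higher cell probe lower bounds for evaluating polynomials,'' in \emph{Proc. IEEE FOCS}, 2012.

\end{thebibliography}
\end{document}
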